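# Out-of-distribution Generalization without a Causal Essential Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformations that leave the causal feature unchanged allow a model trained on one domain to generalize out of distribution (OOD). Existing guarantees require the transformations to move every spurious feature, which is rarely possible. We show that this requirement can be removed. Suppose that causal and spurious evidence add up in the source domain, as they do when the two kinds of features are independent given the label. Then one transformation with sufficiently long orbits identifies the minimax optimal causal predictor for almost every source, under arbitrary nonlinear mixing. This holds even if the transformation fixes all but one of the spurious features. The idea is to treat the change of the prediction under the transformation as a measurement of the spurious features, instead of penalizing it. With $N$ domains, $k$ transformations, $r$ outputs and $d$ spurious dimensions, identification holds when $r(N(k+1)-1)>d$, and this threshold is sharp. After a small random perturbation of any Lipschitz spurious signal, recovery has a polynomial condition number. This yields error bounds that are uniform over all target domains, and an algorithm with polynomial sample complexity.

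## 1. Introduction

A model fitted by empirical risk minimization (ERM) uses every feature that predicts the label in the training data. Some of these features, such as background or color, are related to the label differently in other domains. A predictor based only on the causal feature avoids this problem, because the causal mechanism is shared by all domains [2, 3]. Finding that predictor from multi-domain data is difficult, however, and standard guarantees need more domains than spurious dimensions [4, 5].

Wang, Yi, Chen and Zhu [1] proposed to use *causal invariant transformations* (CITs) instead. They proved that a single domain suffices given a *causal essential set*, that is, a set of CITs whose compositions connect any two inputs with the same causal feature. Their algorithm, RICE, penalizes the discrepancy between the outputs on original and transformed data. They also noted that a complete essential set is hard to obtain, and their experiments use only a few CITs. This leaves open the case that occurs in practice: *can a spurious feature be removed when no available transformation changes it?*

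Enforcing invariance cannot remove it, since a model that uses such a feature already satisfies the constraints. In this paper, we show that the answer is nevertheless yes for a broad class of sources. When a CIT is applied, the causal contribution cancels from the change in the ERM output. The discrepancy is therefore a function of the spurious features alone. If these features interact, it also depends on those that the CIT does not move. Iterating the CIT gives enough such measurements to determine the entire spurious contribution, which can then be subtracted.

Theoretically, we establish the following.

1. **Identification.** One domain and one CIT determine the causal predictor for almost every spurious signal (Theorems 1 and 2). The CIT need not be generic, invertible or measure preserving.
2. **A sharp threshold.** Domains and transformations enter through the product $N(k+1)$, and we find the exact value that is needed (Theorems 2 and 5).
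3. **Polynomial stability.** In a smoothed analysis, the condition number is polynomial in the spurious dimension and independent of the mixing function. Inexact transformations are tolerated (Theorems 3 and 4).
4. **Weaker assumptions.** For an angular feature such as hue, additivity can be replaced by monotonicity. Alternatively, the action of the CITs may depend on the causal feature (Theorem 6).

These results lead to a two-stage regression algorithm with a finite-sample guarantee (Theorem 7). Compared with [1], we assume more about the source distribution and much less about the transformations.

## 2. Related Work

**Data Augmentation.** The guarantee of [1] needs an essential set. Wang and Veitch [7] need transformations that enumerate the spurious factor, and Matton et al. [9] need an editor that sets it to any value. Von Kügelgen et al. [6] identify the block of latent variables that the augmentations fix, which includes any untouched spurious variable. Bai et al. [8] give finite-sample bounds for linear predictors when pair differences span the unstable subspace. With incomplete symmetries, Akbar et al. obtain bias reduction and partial identification [10, 11]. We obtain point identification, including the removal of features that are never moved.

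**Multiple Domains.** Rosenfeld et al. [4] study a latent model with conditionally independent causal and spurious features. They show that invariant risk minimization needs more domains than spurious dimensions. Results for nonlinear mixing rely on sufficiently diverse domains, together with independence [5] or orthogonality of Jacobian blocks [12]. Cancelling an unknown common term by taking differences is a standard step in that literature [13]. Here the differences are generated within one domain.

**Nuisance Adjustment.** An observed nuisance can be adjusted for [14]. Puli et al. [15] replace it by a hand-designed corruption that destroys the semantics. Their adjustment is exact if the corruption retains all the label information in the nuisance. We construct such a corruption from a CIT and prove that it generically retains this information. The subtraction step of our algorithm is half-sibling regression [16].

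**Delay Embeddings.** Our genericity argument follows Takens [17] and Sauer, Yorke and Casdagli [18]. Halving the number of measurements by Fubini's theorem is due to Barański, Gutman and Śpiewak [19]. Only differences are observed here, and the resulting map need not be injective. We show that its unavoidable collisions are harmless. Hölder inverses of generic maps go back to Hunt and Kaloshin [20]. Eftekhari et al. [21] prove stable delay embedding under a stable-rank condition. Our bound is a smoothed analysis [22] around an arbitrary Lipschitz signal, with explicit constants.

## 3. OOD Generalization via Discrepancies

In this section, we first reduce OOD generalization to a property of the discrepancies. We then show that the property is typical and stable. All proofs are in the appendix.

### 3.1 Causal Mechanism and Spurious Score

Following [1], let $\mathcal P$ consist of all distributions of $(X,Y)$ satisfying

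$$Y=m(g(X),\eta),\qquad \eta\perp g(X),\qquad \eta\sim F, \tag{1}$$

where $g,m,F$ are fixed and unknown. We call $C=g(X)$ the content and write $X=f(C,S)$, where the style $S$ collects the spurious features. The content space $\mathcal C$ is standard Borel, and $\mathcal S\subset\mathbb R^d$ is closed. The mixing function $f$ is an unknown Borel bijection from $\mathcal C\times\mathcal S$ onto a subset $\mathcal X$ of a Euclidean space.

We treat two losses together. For squared loss, $Y\in\mathbb R^r$ and the link $\mu$ is the identity. For cross entropy with classes $0,\dots,r$, we encode $Y$ by the indicators of classes $1,\dots,r$, and $\mu$ maps log-odds against class $0$ to probabilities. Define

$$a(c)=\mu^{-1}\big(\mathbb E\,m(c,\eta)\big),\qquad h^*=a\circ g.$$

We assume that $a$ is bounded. The causal predictor $h^*$ minimizes the worst-case risk over $\mathcal P$ [1, Theorem 1], and it is our target.

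The learner observes sources $P_1,\dots,P_N\in\mathcal P$, with $N=1$ as the main case. The population ERM solution in source $e$ is the score

$$L_e(x)=\mu^{-1}\big(\mathbb E_{P_e}[Y\mid X=x]\big).$$

We assume that each source has full support on $\mathcal X$ and that $L_e$ is continuous. Thus $P_e$ determines $L_e$ everywhere.

**Assumption 1 (Separable evidence).** $L_e(f(c,s))=a(c)+b_e(s)$ for some functions $b_e$, called the *spurious scores*.

There are two standard cases.

1. In classification with $S\perp C\mid Y$, Bayes' rule gives $b_{e,y}(s)=\log\{p_e(s\mid y)/p_e(s\mid 0)\}$, whatever $m$ is. Every bounded $b_e$ arises up to an additive constant, by taking $p_e(s\mid y)\propto\exp b_{e,y}(s)$.
2. In regression with additive noise, the assumption holds when $\mathbb E_{P_e}[\eta\mid X]$ depends only on $S$.

Additive constants in $b_e$ play no role below. Target domains need not satisfy Assumption 1.

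**Assumption 2 (Style transformations).** The learner can evaluate CITs $T_0=\mathrm{id},T_1,\dots,T_k$, and $T_jf(c,s)=f(c,\tau_js)$ for unknown locally Lipschitz maps $\tau_j:\mathcal S\to\mathcal S$.

A single CIT $T$ supplies such a list through its iterates $T_j=T^j$.

### 3.2 Generalization via the Discrepancy Profile

**Example 1.** Let $C,\theta,U,\varepsilon$ be independent, with $\theta$ a uniform angle, $U$ uniform on $[1,3]$, and $\varepsilon$ centered. Let

$$Y=a(C)+U(1+\cos\theta)-2+\varepsilon .$$

Suppose that $T$ adds $\pi/2$ to $\theta$ and fixes $U$. The best $T$-invariant predictor is $a(C)+U-2$, so RICE keeps the spurious feature $U$. On the other hand,

$$L_1(x)-L_1(T^2x)=2u\cos\theta,\qquad L_1(T^3x)-L_1(Tx)=2u\sin\theta .$$

These discrepancies determine $u$ and contain no information about $c$.

**Definition 1 (Discrepancy Profile).** The discrepancy profile of $x$ is

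$$R(x)=\big(L_e(T_jx)-L_1(x)\big)_{(e,j)\ne(1,0)}\in\mathbb R^q,\qquad q=r\big(N(k+1)-1\big).$$

Its entries are $b_e(\tau_js)-b_1(s)$, so we also write $R(s)$. A style $s$ is *revealed* if $R(s')=R(s)$ implies $b_1(s')=b_1(s)$ for every $s'\in\mathcal S$.

Taking suprema coordinatewise, define

$$h_0(x)=L_1(x)-\sup\{L_1(x'):R(x')=R(x)\}. \tag{2}$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $S$ is revealed $P_1$-almost surely. Then*

$$\mathbb E_{P_1}\,\mu(h_0(X)+t)=\mathbb E_{P_1}Y \tag{3}$$

*has a unique solution $t$, and $h_0(x)+t=h^*(x)$ at every $x$ whose style is revealed.*

Equations (2) and (3) use only the source distributions and the CITs. No knowledge of $f$, $g$, $d$ or $\tau_j$ is required.

### 3.3 Learning via a Single Transformation

We now show that Example 1 is typical. Let $\mathcal S_*$ be the set of $s$ for which $\tau_0s,\dots,\tau_ks$ are distinct.

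**Theorem 2.** *Fix any locally Lipschitz maps $\tau_j$, any locally Lipschitz $b_1^0,\dots,b_N^0:\mathcal S\to\mathbb R^r$, and any probability measure $\nu$ on $\mathcal S_*$. Let $b_e=b_e^0+\xi_e$, where the $\xi_e$ are polynomial maps of degree at most $2k+1$. For Lebesgue-almost every choice of their coefficients:*

1. *if $q>d$, then $\nu$-almost every style is revealed;*
2. *if $q>2d$, then every style in $\mathcal S_*$ is revealed.*

Combining the two theorems gives our main conclusion. "Almost every" is meant in the sense of Theorem 2.

**Corollary 1.** *Consider one source and one CIT satisfying Assumptions 1 and 2. Suppose that the source style law is absolutely continuous with respect to $\nu$, and that $\nu$-almost every forward orbit of $\tau$ has at least $d+2$ points. Then, for almost every spurious score, (2) and (3) with $k=d+1$ recover $h^*$ at every content and $\nu$-almost every style. If every orbit has at least $2d+2$ points, then $k=2d+1$ recovers $h^*$ everywhere.*

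The CIT may fix $d-1$ of the $d$ spurious coordinates. When $r>d$, Theorem 2 applies with $k=1$, so even a flip is enough. With several sources, each CIT contributes as many measurements as $N$ further domains. This gives a precise form, in our setting, to the observation in [1] that transformations can substitute for domains.

### 3.4 Learning via Inexact Scores and Transformations

Generic identifiability can hide an exponentially ill-conditioned problem. We next rule this out for well-separated orbits. Take $N=r=1$ and drop the index $e$. For $r>1$, Theorem 3 can be applied to each output.

**Definition 2 (Stability).** For $\kappa\ge1$ and $0<\alpha\le1$, the spurious score is *$(\kappa,\alpha)$-stable* if

$$|b(s)-b(s')|\le\kappa\,\|R(s)-R(s')\|_\infty^\alpha\qquad\text{for all }s,s'\in\mathcal S. \tag{4}$$

**Theorem 3.** *Let $\mathcal S$ lie in the unit ball, let $k\ge15d$ be a multiple of $3$, and let $\rho,\sigma\in(0,1]$ and $\Lambda\ge1$. Suppose that each $\tau_j$ is $\Lambda$-Lipschitz and that $|\tau_is-\tau_js|\ge\rho$ for all $s$ and $i\ne j$.*

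*There is a random one-hidden-layer ReLU network $\xi$, whose law depends only on $(d,k,\rho)$, with the following properties. It has width $O(d^2k^6/\rho)$, is 1-Lipschitz, and is bounded by $1$. For every 1-Lipschitz $b^0$, with probability at least $1-2^{-k/3}$, the score $b=b^0+\sigma\xi$ is $(\kappa,\alpha)$-stable with*

$$\alpha=\frac{k-6d}{k+3}\ge\frac12,\qquad \kappa=\frac{3\cdot10^6\,d^2(k+1)^6\,\Lambda^{6d/k}}{\sigma\rho}.$$

For example, let $T$ turn one circular coordinate of fixed radius by the golden angle. Then $\Lambda=1$ and $\rho$ is of order $1/k$. Taking $k=15d$ gives $\kappa=O(d^9/\sigma)$. We have not optimized the polynomial.

Stability gives a robust version of (2). For functions $\hat L_0,\dots,\hat L_k$, put $\hat R=(\hat L_j-\hat L_0)_{j=1}^k$ and

$$\hat h_0(x)=\hat L_0(x)-\sup_{x'}\big\{\hat L_0(x')-\kappa\|\hat R(x')-\hat R(x)\|_\infty^\alpha\big\}.$$

**Theorem 4.** *Suppose that $b$ is $(\kappa,\alpha)$-stable and that the measurable functions $\hat L_j$ satisfy*

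$$|\hat L_j(f(c,s))-a(c)-b(\tau_js)|\le\epsilon\qquad\text{for all }c,s,j.$$

*Let $\hat h=\hat h_0+t$, where $t$ solves (3) for $\hat h_0$. Then*

$$\sup_x|\hat h(x)-h^*(x)|\le4\epsilon+2\kappa(4\epsilon)^\alpha .$$

Here $\hat L_j$ may be a trained model composed with a learned transformation. The error $\epsilon$ then covers estimation error, imperfect CITs and violations of Assumption 1 together. The logistic loss is 1-Lipschitz, so the same bound controls the excess risk over $h^*$ in *every* domain of $\mathcal P$.

### 3.5 Necessity of the Assumptions

First, the threshold $q>d$ cannot be improved, even by a learner that uses the full source distributions.

**Theorem 5.** *Suppose that $d\ge1$ and $q=r(N(k+1)-1)\le d$. There are a compact $\mathcal S\subset\mathbb R^d$, a map $\tau$ under which every point has period exactly $k+1$, and a nonempty $C^1$-open set of smooth spurious scores with the following property. Each member occurs in two classification models satisfying Assumptions 1 and 2 and $S\perp C\mid Y$. The two models have identical sources and the same CIT, but their causal predictors differ with positive probability. If $q<d$, both mixing functions are diffeomorphisms.*

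Second, some restriction on the source is unavoidable. If $\tau$ fixes a coordinate $U$, then a single source also satisfies (1) with causal feature $(C,U)$. Genericity is needed as well. If the product $U\cos\theta$ in Example 1 is replaced by $\cos\theta$, both choices of causal feature satisfy Assumptions 1 and 2.

Third, either assumption can be weakened when the CITs move an angle. Let $\mathcal S=\mathbb T\times\mathcal U$, with $\mathbb T=\mathbb R/\mathbb Z$ and $\mathcal U\subset\mathbb R^{d-1}$ compact. Let $N=1$ and $b=b^0+\xi$, where $b^0$ is Lipschitz and $\xi$ is a polynomial of degree at most $8d+3$ in $(\cos2\pi\theta,\sin2\pi\theta,u)$.

**Theorem 6.** *For every $b^0$ and almost every $\xi$, the following hold.*

*(a) Let $r=1$ and let $\tau$ rotate $\theta$ by an irrational angle. In place of Assumption 1, suppose that $C\perp S$ and $\mathbb E[Y\mid X]=G(a_0(C),b(S))$. Here $a_0$ is an unknown real function, and $G$ is unknown and strictly increasing in each argument. Then the source and $T$ identify $h^*$ almost surely under the source.*

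*(b) Let $r\ge2$ and let Assumption 1 hold. In place of Assumption 2, suppose that compositions of the available CITs fix $(c,u)$ and take every input to a dense set of angles. The angles may depend on the content in any way. Then the source and the CITs identify $h^*$ everywhere.*

Part (a) combines ordinal patterns [23] with the conditional rank transform used for nonadditive models [24]. Part (b) does not require a record of which transformation produced which sample.

## 4. Algorithm

When content and style are independent, given the label or marginally, the supremum in (2) can be replaced by a regression. We take $N=r=1$ and consider two cases:

- binary classification with $S\perp C\mid Y$, where we set $W=\mathbf 1\{Y=0\}$;
- regression with $S\perp C$, where we set $W=1$.

**Algorithm 1 (Regressing out the discrepancies).**

*Input:* three independent source samples of size $n$, CITs $T_1,\dots,T_k$, model classes $\mathcal F_0$ and $\Psi$, and a bound $B$.

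1. On the first sample, fit $\hat L\in\mathcal F_0$ by ERM. Set $\hat R(x)=(\hat L(T_jx)-\hat L(x))_{j=1}^k$.
2. On the second sample, choose $\hat\psi\in\Psi$ minimizing $\sum_iW_i\{\hat L(X_i)-\psi(\hat R(X_i))\}^2$. Set $\hat h_0=\hat L-\hat\psi\circ\hat R$.
3. On the third sample, choose $\hat t\in[-B,B]$ minimizing $|\sum_i\{\mu(\hat h_0(X_i)+t)-Y_i\}|$.

*Output:* $\hat h=\hat h_0+\hat t$.

Let $\mathcal F$ be a class of functions $\mathcal X\to[-2B,2B]$ containing $L$ and $L-h^*$. Let $\mathcal N(\epsilon)$ be its $\epsilon$-packing number in the supremum norm.

**Theorem 7.** *In either case above, suppose that Assumptions 1 and 2 hold, that $|Y|,|a|,|b|\le B$, and that $b$ is $(\kappa,\alpha)$-stable. Suppose that the law of each $T_jX$ has density at most $M$ with respect to that of $X$. Let $\epsilon,\delta\in(0,1/2]$ and*

$$n\ge\epsilon^{-2}\log\frac{\mathcal N(\epsilon)}{\epsilon\delta}.$$

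*There are classes $\mathcal F_0,\Psi$, constructed from $\mathcal F$, the CITs and $(B,\kappa,\alpha,\epsilon)$, such that with probability at least $1-\delta$,*

$$\mathbb E_{P_1}(\hat h(X)-h^*(X))^2\lesssim\omega:=\kappa(kM\epsilon)^{\alpha/2}.$$

*On this event, the excess risk of $\hat h$ over $h^*$ is $\lesssim\sqrt{M'\omega}$ in every $P\in\mathcal P$ whose input density with respect to the source is at most $M'$. The implied constants depend only on $B$.*

With the constants of Theorem 3, the sample size is polynomial in $d,k,\Lambda,1/\rho,1/\sigma,M,M'$, the inverse accuracy and $\log\mathcal N$. The mixing function enters only through $\mathcal N$. The target may reverse the spurious correlations, since only its input marginal is restricted.

## 5. Concluding Remarks

We have shown that a causal essential set is not needed for OOD generalization from one domain. For typical sources with separable evidence, the response of the predictor to one CIT determines the whole spurious score, and it does so stably.

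The method needs overlap in the source and interaction among the spurious features. It cannot detect an untouched feature whose evidence is exactly additive to the rest. Theorem 7 bounds the number of samples and not the running time, and we report no experiments. Efficient training and evaluation on image and text data are left for future work.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Let $x=f(c,s)$ with $s$ revealed. Since $R$ depends only on style, its level set through $x$ contains $f(c',s)$ for every $c'$. On that level set, $b_1$ equals $b_1(s)$. The supremum in (2) is therefore $\sup a+b_1(s)$, and $h_0(x)=h^*(x)-\sup a$.

By (1), $\mathbb E\mu(h^*(X))=\mathbb EY$, so $t=\sup a$ solves (3). The link $\mu$ is the gradient of a strictly convex function. Hence so is the left side of (3) as a function of $t$, and the solution is unique. ∎

### A.2 Proof of Theorem 2

We begin with a standard dimension count (cf. [18]).

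**Lemma 1.** *Let $Z\subset\mathbb R^p$ and $H(z,\xi)=H_0(z)+A(z)\xi\in\mathbb R^q$ for $\xi\in\mathbb R^n$. Suppose that $H_0$ and $A$ are locally Lipschitz and that every $A(z)$ is surjective. If $q>p$, then for almost every $\xi$, the function $H(\cdot,\xi)$ has no zero in $Z$.*

*Proof.* Cover $Z$ by finitely many sets, on each of which a fixed $q\times q$ minor of $A$ is nonzero. On such a set, the equation $H=0$ expresses $q$ coordinates of $\xi$ as a locally Lipschitz function of $z$ and the other coordinates. The exceptional $\xi$ thus form a locally Lipschitz image of a subset of $\mathbb R^{p+n-q}$. This image is null in $\mathbb R^n$. ∎

Fix $s\in\mathcal S_*$ and $s'\in\mathcal S$, and put

$$\Delta_{e,j}=b_e(\tau_js)-b_e(\tau_js').$$

Then $R(s)=R(s')$ if and only if all the $\Delta_{e,j}$ are equal.

Form a directed multigraph with an edge from $(e,\tau_js)$ to $(e,\tau_js')$ for each $(e,j)$. Since $s\in\mathcal S_*$, each vertex has at most one outgoing edge. Every cycle of the underlying undirected multigraph, including a loop, is therefore a directed cycle.

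*Case 1: there is a cycle.* The $\Delta_{e,j}$ along it sum to zero. If $R(s)=R(s')$, they are all equal, so all of them vanish. In particular $b_1(s)=b_1(s')$, whatever $\xi$ is.

*Case 2: the graph is a forest.* Arbitrary differences along the edges of a forest can be realized by values at its vertices. Each domain has at most $2k+2$ vertices, and polynomials of degree $2k+1$ interpolate arbitrary values there. Thus the affine map $\xi\mapsto(\Delta_{e,j})$ is surjective. So is $\xi\mapsto R(s)-R(s')\in\mathbb R^q$.

If $q>2d$, apply Lemma 1 to the set of all pairs $(s,s')$ in Case 2. This proves the second claim.

If $q>d$, fix $s$ and apply Lemma 1 to the set of $s'$ in Case 2. Each $s\in\mathcal S_*$ is then revealed for almost every $\xi$. The set of $(s,\xi)$ for which $s$ is not revealed is the projection of a $\sigma$-compact set, so it is Borel. Fubini's theorem gives the first claim. ∎

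### A.3 Proof of Theorem 3

We first choose the directions of the hidden units.

**Lemma 2.** *Let $K\ge1$ be an integer, $I=2dK$ and $\gamma=1/(100dK^2)$. There are unit vectors $v_1,\dots,v_I\in\mathbb R^d$ such that, for any $z_1,\dots,z_K$, some $v_i$ satisfies $|\langle v_i,z_l\rangle|\ge\gamma|z_l|$ for all $l$.*

*Proof.* Draw the $v_i$ independently and uniformly from the sphere. For a unit vector $z$, we have $\Pr(|\langle v_i,z\rangle|\le2\gamma)\le2\gamma\sqrt d$. Take a $\gamma$-net of the sphere with at most $(3/\gamma)^d$ points. The probability that some net point $z$ has $|\langle v_i,z\rangle|\le2\gamma$ for $2d$ indices is at most

$$(3/\gamma)^d\binom{2dK}{2d}(2\gamma\sqrt d)^{2d}\le(12e^2dK^2\gamma)^d<1.$$

Fix vectors for which this does not occur. Each $z_l$ then violates the required inequality for fewer than $2d$ indices. Together the $z_l$ exclude fewer than $I$ indices. ∎

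Let $\phi(x)=\max(0,1-|x|)$, which is a combination of three ReLUs.

**Lemma 3.** *For real $x,y$, we have $\max_{l\in\mathbb Z}|\phi(x-l)-\phi(y-l)|\ge\min(|x-y|,2)/4$.*

*Proof.* If $|x-y|\ge2$, take the integer nearest to $x$. Otherwise, let $l_0=(x+y)/2$. Linear interpolation reproduces affine functions, so

$$x-y=\sum_l(l-l_0)\{\phi(x-l)-\phi(y-l)\}.$$

Only integers with $|l-l_0|<2$ contribute, and their distances to $l_0$ sum to at most $4$. ∎

**The network.** Apply Lemma 2 with $K=2(k+1)^2$. Set $w=\gamma\rho/4$ and

$$\xi(s)=\frac{w}{2I}\sum_{i=1}^I\ \sum_{|l|\le1/w+1}\zeta_{il}\,\phi\big(\langle v_i,s\rangle/w-l\big),$$

where the $\zeta_{il}$ are independent and uniform on $[-1,1]$. Each inner sum is bounded by $1$ and is $(2/w)$-Lipschitz. Hence $\xi$ has the stated width and norm bounds, and $b$ is 2-Lipschitz. Put

$$p=k/3,\qquad\lambda=\frac{\sigma w}{2I}=\frac{\sigma\rho}{12800\,d^2(k+1)^6}.$$

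**One pair of styles.** Write $s_j=\tau_js$, $s_j'=\tau_js'$ and $\Delta_j=b(s_j)-b(s_j')$. Suppose that $|s_j-s_j'|\ge t$ for all $j$, where $0<t\le1/2$. We claim that, for every $\epsilon>0$,

$$\Pr\Big(\max_{i,j}|\Delta_i-\Delta_j|\le4\epsilon\Big)\le\Big(\frac{4\epsilon}{\lambda t}\Big)^p. \tag{5}$$

Join $i\ne j$ if $|s_i-s_j'|<\rho/2$ or $|s_j-s_i'|<\rho/2$. Both lists of points are $\rho$-separated, so this graph has maximum degree at most two. It has $3p+1$ vertices, and hence an independent set $J$ of size $p+1$.

By Lemma 2, some direction $v_i$ preserves all distances among the $2k+2$ points up to the factor $\gamma$. Condition on the coefficients of the other directions. Points belonging to distinct indices in $J$ have projections at least $\gamma\rho/2=2w$ apart. The variables $\Delta_j$, $j\in J$, therefore involve disjoint sets of coefficients and are independent.

The projections of $s_j$ and $s_j'$ are at least $\gamma t\ge4tw$ apart. By Lemma 3, some $\zeta_{il}$ enters $\Delta_j$ with a coefficient of absolute value at least $\lambda t$. Thus $\Delta_j$ has density at most $1/(2\lambda t)$. Conditioning on one of these $p+1$ variables proves (5).

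**All pairs at one scale.** Let $\chi=2d/p\le2/5$. For $t\in\{2^{-1},2^{-2},\dots\}$, define $\epsilon_t$ by

$$\epsilon_t^{1-\chi}=\frac{\lambda\,t^{1+1/p}}{8(9\Lambda)^\chi}.$$

In particular $\epsilon_t\le t$. Let $\mathcal B_t$ be the event that some pair satisfies $|\Delta_0|\ge4t$ and $\max_j|\Delta_j-\Delta_0|\le\epsilon_t$.

Choose a net in $\mathcal S$ of mesh $\epsilon_t/(4\Lambda)$ with at most $(9\Lambda/\epsilon_t)^d$ points. Moving such a pair to the net changes each $\Delta_j$ by at most $\epsilon_t$. The new pair has $|\Delta_j|\ge2t$ for all $j$, and hence $|s_j-s_j'|\ge t$. It also has $\max_{i,j}|\Delta_i-\Delta_j|\le4\epsilon_t$. By (5),

$$\Pr(\mathcal B_t)\le\Big(\frac{9\Lambda}{\epsilon_t}\Big)^{2d}\Big(\frac{4\epsilon_t}{\lambda t}\Big)^p=2^{-p}t.$$

**All scales.** With probability at least $1-2^{-p}$, no $\mathcal B_t$ occurs. Take any pair with $\Delta_0\ne0$. Since $|\Delta_0|\le4$, there is a scale $t$ with $4t\le|\Delta_0|\le8t$. Then

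$$\|R(s)-R(s')\|_\infty=\max_j|\Delta_j-\Delta_0|>\epsilon_t.$$

Solving for $t$ and using $9^\chi\le3$ gives

$$|\Delta_0|\le8t\le\frac{192\Lambda^\chi}{\lambda}\,\|R(s)-R(s')\|_\infty^{(1-\chi)/(1+1/p)}.$$

The exponent is $\alpha$, and the constant is at most $\kappa$. ∎

### A.4 Proof of Theorem 4

Suppose first that $\epsilon=0$. The supremum defining $\hat h_0(f(c,s))$ is

$$\sup_{c',s'}\{a(c')+b(s')-\kappa\|R(s')-R(s)\|_\infty^\alpha\}=\sup a+b(s).$$

The upper bound follows from (4), and the lower bound follows by taking $s'=s$.

For general $\epsilon$, each distance between profiles changes by at most $4\epsilon$. Since $x\mapsto x^\alpha$ is subadditive,

$$\|\hat h_0+\sup a-h^*\|_\infty\le\epsilon':=2\epsilon+\kappa(4\epsilon)^\alpha.$$

The link $\mu$ is continuous and strictly increasing. Thus (3) has a unique solution for $\hat h_0$, and this solution is within $\epsilon'$ of $\sup a$. The total error is at most $2\epsilon'$. ∎

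### A.5 Proof of Theorem 5

Let $\mathcal S$ consist of $k+1$ disjoint translates of $[0,1]^d$. Write its points as $(j,u)$ with $j\in\mathbb Z_{k+1}$, and let $\tau(j,u)=(j+1,u)$. Let $c=(z,w)\in\mathcal C=[-1,1]^r\times[-1,1]$.

In the first model, $f$ is the identity and the classes are equally likely. Given class $y$ in domain $e$, let $(C,S)$ have density proportional to $\exp\{z_y+b_{e,y}(s)\}$, where $z_0=b_{e,0}=0$. All the assumptions hold, and $a(c)$ equals $z$ up to a constant.

Put $\beta(u)=b_1(0,u)$ and $\bar R(u)=R(0,u)$. These can be arbitrary smooth maps, because the scores can be chosen separately on each cube and in each domain.

Suppose that $\Phi$ is a volume-preserving bijection of $\mathcal C\times[0,1]^d$ that preserves $z+\beta(u)$ and $\bar R(u)$. Apply it in the same way on every cube. It commutes with $T$ and preserves every $z+b_e(j,u)$, so it preserves every class-conditional law. Using $\Phi$ as the mixing function therefore gives a second model with the same sources, spurious scores and CIT. It remains to find such a $\Phi$ that changes $z$ on a set of positive volume.

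*Case $q<d$.* Require that $(\bar R,\beta_1)$ be a submersion at some interior point, where $\beta_1$ is the first coordinate of $\beta$. This condition is nonempty and $C^1$-open. Near an interior point of the product, choose coordinates that include $z+\beta(u)$, $\bar R(u)$, $t=\beta_1(u)$ and $w$. Let $\varrho$ be the density of volume in these coordinates. For a nonzero smooth function $H$ with compact support in the chart, consider

$$\varrho^{-1}\big(\partial_wH\,\partial_t-\partial_tH\,\partial_w\big).$$

This vector field is divergence free. Its flow preserves $z+\beta$ and $\bar R$. For small positive time, it changes $t$, and hence $z$, on an open set. Take $\Phi$ to be this flow map.

*Case $q=d$.* Require distinct interior points $u_0,u_1$ at which $D\bar R$ is invertible, with

$$\bar R(u_0)=\bar R(u_1),\qquad0<\|\beta(u_0)-\beta(u_1)\|_\infty<1.$$

This condition is again nonempty and $C^1$-open. There is a local diffeomorphism $\pi$ with $\pi(u_0)=u_1$ and $\bar R\circ\pi=\bar R$. The map

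$$(z,w,u)\mapsto\big(z+\beta(u)-\beta(\pi u),\ w/|\det D\pi(u)|,\ \pi u\big)$$

preserves volume, $z+\beta$ and $\bar R$. It changes $z$, and it sends a small neighborhood of $(0,0,u_0)$ to a disjoint open subset of the domain. Let $\Phi$ equal this map on the neighborhood, its inverse on the image, and the identity elsewhere. ∎

### A.6 Proof of Theorem 6

**(a)** Define the ordinal pattern

$$O(x)=\big(\operatorname{sign}(L(T^ix)-L(T^jx))\big)_{i,j\ge0}.$$

By monotonicity, $O$ depends only on style. We show that, for almost every $\xi$, it determines $b$.

Suppose that $s=(\theta,u)$ and $s'=(\theta',u')$ have the same pattern. Put $\beta(t)=b(\theta+t,u)$ and $\tilde\beta(t)=b(\theta'+t,u')$. Orbits of the rotation are dense, so by continuity

$$(\beta(t)-\beta(t'))(\tilde\beta(t)-\tilde\beta(t'))\ge0\qquad\text{for all }t,t'. \tag{6}$$

Let $n=2d+1$. There are $2n$ distinct angles $t_i,t_i'$, with every $t_i$ rational, such that $\beta+\tilde\beta$ takes equal values at $t_i$ and $t_i'$. This is clear if the sum is constant. Otherwise, choose rational $t_i$ at which its values are distinct and lie strictly between its minimum and maximum. Each such value is attained at least twice on the circle. By (6),

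$$\beta(t_i)=\beta(t_i'),\qquad\tilde\beta(t_i)=\tilde\beta(t_i')\qquad(1\le i\le n).$$

If $u\ne u'$, these $2n$ equations involve $4n=8d+4$ distinct styles. By interpolation, their linear part is surjective in $\xi$. For fixed $t_i$, the parameters $(s,s',t_1',\dots,t_n')$ have dimension $2d+n<2n$. Lemma 1 and a countable union exclude this case for almost every $\xi$.

Thus $u=u'$, and $\beta$ and $\tilde\beta$ have the same distribution under a uniform angle. Suppose that $\beta(t)<z<\tilde\beta(t)$ for some $t,z$. By (6), $\{\beta>z\}\subset\{\tilde\beta>z\}$. The difference of these sets contains a neighborhood of $t$, which contradicts equality of the distributions. By symmetry, $\beta=\tilde\beta$, and so $b(s)=b(s')$.

By Blackwell's theorem, a Borel function on a standard Borel space that is constant on the level sets of $O$ is a Borel function of $O$. Hence, given $O(X)$, the value $b(S)$ is constant. The content keeps its marginal law, because $C\perp S$.

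Let $V$ be the conditional distribution function of $L(X)$ given $O(X)$, evaluated at $L(X)$. Then $V$ equals the distribution function of $a_0(C)$ evaluated at $a_0(C)$. So $V$ and $a_0(C)$ determine each other almost surely. By independence, $\mathbb E[Y\mid C]$ is a function of $a_0(C)$. Therefore $h^*(X)=\mu^{-1}(\mathbb E[Y\mid V])$ almost surely.

**(b)** Let $\Gamma(x)$ be the closure of the set of differences $L(x')-L(x)$, where $x'$ ranges over the orbit of $x$. With $K_u=b(\mathbb T\times\{u\})$, we have $\Gamma(x)=K_u-b(s)$, which depends only on style.

Suppose that $\Gamma(s)=\Gamma(s')$. Then $K_u=K_{u'}+z$ with $z=b(s)-b(s')$. If $u=u'$, compactness forces $z=0$.

If $u\ne u'$, there are distinct rational $t_0,\dots,t_{2d}$ and distinct $t_0',\dots,t_{2d}'$ with

$$b(t_i,u)-b(t_i',u')=z\qquad\text{for all }i.$$

Indeed, if $K_u$ is a point, take $t_i'=t_i$. Otherwise, choose the $t_i$ so that the values $b(t_i,u)$ are distinct. Subtracting the equation for $i=0$ leaves $2dr\ge4d$ equations whose linear part is surjective in $\xi$. The parameters $(u,u',t_0',\dots,t_{2d}')$ have dimension $4d-1$. Lemma 1 and a countable union exclude this case for almost every $\xi$.

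Hence $\Gamma$ determines $b$, and the proof of Theorem 1 applies with $\Gamma$ in place of $R$. ∎

### A.7 Proof of Theorem 7

**The classes.** Let $\mathcal F_0$ be an $\epsilon$-net of $\mathcal F$ with at most $\mathcal N(\epsilon)$ elements. For $v\in\mathcal F$, write $R_v=(v\circ T_j-v)_{j=1}^k$. Consider the functions $v$ that satisfy

$$|v(x)-v(x')|\le\kappa\|R_v(x)-R_v(x')\|_\infty^\alpha\qquad\text{for all }x,x'.$$

They include $L-h^*$. Choose an $\epsilon$-net among them, again with at most $\mathcal N(\epsilon)$ elements. For each of its members, define

$$\psi_v(z)=\inf_x\{v(x)+\kappa\|z-R_v(x)\|_\infty^\alpha\},$$

truncated to $[-2B,2B]$. This is McShane's extension. It is $\alpha$-Hölder with constant $\kappa$, and $\psi_v\circ R_v=v$. Let $\Psi$ consist of these functions plus the multiples of $\epsilon$ in $[-B,B]$.

Put $\bar a=\mathbb E[Wa(C)]/\mathbb EW$. Some $\psi_0\in\Psi$ then satisfies

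$$|\psi_0(R(s))-b(s)-\bar a|\le2\epsilon+\kappa(2\epsilon)^\alpha\lesssim\omega\qquad\text{for all }s. \tag{7}$$

All functions in the algorithm are bounded in terms of $B$. Apply Hoeffding's inequality to each step conditionally on the earlier ones, using an $\epsilon$-grid for $t$. With probability at least $1-\delta$, all three empirical averages are uniformly within $O(\epsilon)$ of their expectations. We work on this event.

**Step 1.** The Bayes score $L$ is within $\epsilon$ of $\mathcal F_0$, and the loss is strongly convex on $[-2B,2B]$. Thus $\mathbb E(\hat L-L)^2\lesssim\epsilon$. The density bound gives $\mathbb E\|\hat R-R\|_\infty^2\lesssim kM\epsilon$. By Jensen's inequality, for every $\psi\in\Psi$,

$$\mathbb E\big|(\hat L-\psi(\hat R))-(L-\psi(R))\big|\lesssim\omega. \tag{8}$$

**Step 2.** Content and style are independent given $W=1$, and $R$ is a function of style. Hence

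$$\mathbb E\,W(L-\psi(R))^2=\mathbb E\,W(a(C)-\bar a)^2+\mathbb E\,W(b(S)+\bar a-\psi(R))^2.$$

By (8) and boundedness, the normalized empirical objective is uniformly within $O(\omega)$ of this quantity. Comparing $\hat\psi$ with $\psi_0$ and using (7) shows that the last term is $O(\omega)$ at $\hat\psi$. Since $\mathbb E[W\mid X]\ge(1+e^{2B})^{-1}$, the weight can be dropped at the cost of a constant. A second use of (8) gives

$$\mathbb E(\hat h_0+\bar a-h^*)^2\lesssim\omega. \tag{9}$$

**Step 3.** Let $H(t)=\mathbb E[\mu(\hat h_0(X)+t)-Y]$. By (9), $|H(\bar a)|\lesssim\sqrt\omega$. The choice of $\hat t$ then gives $|H(\hat t)|\lesssim\sqrt\omega$. On $[-B,B]$, the derivative of $H$ is bounded below by a positive constant depending only on $B$. Therefore $|\hat t-\bar a|\lesssim\sqrt\omega$, and (9) proves the first claim.

Finally, the loss is Lipschitz on the relevant bounded range, and

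$$\mathbb E_P|\hat h-h^*|\le\big\{M'\,\mathbb E_{P_1}(\hat h-h^*)^2\big\}^{1/2}.$$

This proves the bound on the target risk. ∎
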